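\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bK}{\boldsymbol K}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Bias}{\mathbf{Bias}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Rall}{\mathcal R_{\mathrm{all}}}
\newcommand{\Rspan}{\mathcal R_{\mathrm{span}}}
\newcommand{\Rdec}{\mathcal R_{\mathrm{dec}}}
\newcommand{\rall}{r_{\mathrm{all}}}
\newcommand{\rspan}{r_{\mathrm{span}}}
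\newcommand{\rdec}{r_{\mathrm{dec}}}

\title{The Exact Worst-Case Gap between Kernel Methods and the Minimax Rate under Source Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For inner product kernels and uniform inputs on a large-dimensional sphere, kernel ridge regression (KRR) is known to be minimax optimal under source condition $0<s\le1$, and gradient flow for every $s>0$. We determine how much of this survives for general kernels and input distributions. Let $\varepsilon\ge1/n$ be the minimax risk. For every bounded kernel, KRR (if $s\le2$) and gradient flow (if $s>1$) attain a risk of order $\varepsilon+(\varepsilon n^{-s})^{1/(s+2)}+n^{-s}$. We show that this bound is exact. Changing the law of one coordinate on the sphere leaves the minimax rate unchanged, yet forces this risk on every spectral algorithm with a non-increasing filter, whatever its qualification. For instance, over the unit ball of the RKHS these algorithms can have rate $n^{-2/3}$ while the minimax rate is $n^{-1}$. For $s>1$, spectral cut-off always closes the gap. For $s<1$, no linear combination of the kernel functions at the sample points closes it: under a standard eigenfunction condition, the exact worst-case risk of such estimators is $\varepsilon+(\varepsilon n^{-s})^{1/2}$. The Gaussian kernel on the product of a circle and a sphere attains all these exponents at once.
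\end{abstract}

\section{Introduction}

The theory of kernel regression measures the smoothness of the true function by a source condition $f\in[\cH]^s$, where $[\cH]^s$ is an interpolation space of the reproducing kernel Hilbert space (RKHS) $\cH$. A basic question is whether a well-tuned algorithm attains the minimax rate over the unit ball of $[\cH]^s$. When the eigenvalues of the kernel decay polynomially, kernel ridge regression (KRR) does so for $1\le s\le2$ \citep{caponnetto2007}.

\citet{zhang2024} answered this question for inner product kernels and the uniform distribution on $\Sp^d$, with sample size $n\asymp d^\gamma$. They found that KRR has the minimax exponent when $0<s\le1$ (leaving aside a short range of small $\gamma$), and that it saturates when $s>1$. They also found intervals of $\gamma$, called plateaus, on which the rate is constant. They conjectured that another spectral algorithm is optimal for all $s>0$, and asked what happens for general kernels and domains. The conjecture was confirmed for gradient flow, up to logarithms, by \citet{lu2024sat}. The rates of KRR have since been recovered for product kernels \citep{zhou2026} and for other kernels with a sphere-like spectrum \citep{lu2026}.

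These results might suggest that KRR is optimal for $s\le1$, and gradient flow for all $s$, on any reasonable large-dimensional domain. We show that this is false, and we determine exactly how large the loss can be. Our contributions are the following.

\begin{itemize}
\item We bound the risks of KRR, gradient flow and spectral cut-off in terms of $n$ and the minimax risk alone, for every bounded kernel and input distribution (Theorem~\ref{thm:general}). The bounds hold in expectation and contain no logarithms. We give a similar bound for the best estimator in the span of $k(x_1,\cdot),\dots,k(x_n,\cdot)$.

\item We keep the kernels of \citet{zhang2024} and change the law of one coordinate of the input. The minimax rate stays the same, but the bounds of Theorem~\ref{thm:general} are attained on every plateau (Theorem~\ref{thm:inner}). Thus KRR, gradient flow and all other non-increasing filters are polynomially suboptimal for every $s>0$. For $s<1$ and suitable $\gamma$, so is every estimator that obeys the representer theorem. No bounded kernel exhibits a larger loss for non-increasing filters.

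\item We show that the example need not be tuned to $s$ or $\gamma$. The Gaussian kernel on the product of a circle and a sphere has the worst-case exponents for all $s$ and $\gamma$ simultaneously (Theorem~\ref{thm:gauss}).
\end{itemize}

\subsection{Related work}

Minimax optimality beyond polynomial decay has been proved under regularity conditions on the spectrum. Examples are the doubling conditions of \citet{blanchard2016} and the regular kernels of \citet{yang2017}. On the sphere, the exact minimax risk was found by \citet{lu2024pinsker}. Anisotropic inputs were studied by \citet{ghorbani2020}, who use products of spheres as we do, and more recently by \citet{rizzi2026}.

The closest work compares algorithms on individual linear regression problems. \citet{dhillon2013} observed that ridge regression can be arbitrarily worse than principal component regression. \citet{kim2026} proved that principal component regression dominates all monotone filters, and that it can be polynomially better than gradient descent and ridge regression. \citet{wu2025} used one spike above a flat spectrum, with independent sub-Gaussian features, to make gradient descent polynomially worse than stochastic gradient descent. Instance-wise risk bounds are given by \citet{tsigler2023} and \citet{lecue2025}. It is therefore known that these algorithms can lose a polynomial factor, and that a spike above a flat spectrum can cause such a loss. To our knowledge, the following are new: the exact worst-case relation to the minimax risk, its attainment by the standard large-dimensional kernels, and the exact barrier for the whole span.

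Lower bounds for predictors in the span of the sample go back to \citet{warmuth2005}. Our upper bounds adapt the leave-one-out arguments of \citet{zhang2003} and \citet{mourtada2022}, the approximation by random spans in \citet{bach2017}, and a recursion familiar from greedy and stochastic subspace methods \citep{griebel2018}.

\section{Preliminaries}

Let $\mu$ be a probability distribution whose support $\mathcal X$ is a compact subset of a Euclidean space, and write $L^2=L^2(\mathcal X,\mu)$. We observe $n\ge3$ independent pairs
\[
y_i=f(x_i)+\xi_i,\qquad x_i\sim\mu,\quad \xi_i\sim N(0,\sigma^2),
\]
where $\xi_i$ is independent of $x_i$ and $\sigma>0$ is fixed. Put $\bX=(x_1,\dots,x_n)$ and $\mathbf y=(y_1,\dots,y_n)^\top$.

\begin{assumption}\label{as:kernel}
$\cH$ is the RKHS of a continuous kernel $k$ on $\mathcal X$ with $\sup_x k(x,x)\le1$.
\end{assumption}

The value $1$ is only a normalization. Write $k_x=k(x,\cdot)$, $\cH_n=\operatorname{span}\{k_{x_1},\dots,k_{x_n}\}$ and $\bK=\frac1n(k(x_i,x_j))_{i,j}$. A \emph{filter} $\varphi:[0,1]\to[0,\infty)$ defines the spectral algorithm
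\begin{equation}\label{eq:spectral}
\hat f_\varphi=\frac1n\sum_{i=1}^n\big(\varphi(\bK)\mathbf y\big)_i\,k_{x_i}\in\cH_n .
\end{equation}
KRR, gradient flow and spectral cut-off with parameter $\lambda>0$ correspond respectively to
\[
\varphi(t)=\frac1{t+\lambda},\qquad \varphi(t)=\frac{1-e^{-t/\lambda}}{t},\qquad \varphi(t)=\frac{\mathbf 1_{t>2\lambda}}t .
\]
We call $\varphi$ a \emph{decreasing filter} if it is non-increasing and $t\varphi(t)\le1$. This class contains KRR, iterated ridge regression, gradient flow, gradient descent with step sizes at most $1$, and their convex combinations. It does not contain spectral cut-off.

\medskip
\textit{Notations.} We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Each theorem says what the constants depend on. For self-adjoint operators, $A\preceq B$ means that $B-A$ is positive semi-definite. We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert--Schmidt norm. Distances $\dist$ are taken in $L^2$.

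\subsection{Interpolation space and minimax risks}

Let $L_k$ be the integral operator of $k$ on $L^2$. Denote its positive eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if there are finitely many, and its orthonormal eigenfunctions by $e_i$. By Mercer's theorem, $k_x=\sum_i\lambda_ie_i(x)e_i$ and $\sum_i\lambda_i\le1$. On $\cH$, let $T=\E[k_x\otimes k_x]$ and $T_{\bX}=\frac1n\sum_ik_{x_i}\otimes k_{x_i}$. The functions $\lambda_i^{1/2}e_i$ form an orthonormal eigenbasis of $T$, and $\langle g,h\rangle_{L^2}=\langle g,Th\rangle_{\cH}$ for $g,h\in\cH$.

For $s>0$, the unit ball of $[\cH]^s$ and the maximal risk of an estimator are
\[
\cB_s=\Big\{\sum_i\lambda_i^{s/2}b_ie_i:\ \sum_ib_i^2\le1\Big\},\qquad
\mathcal R(\hat f)=\sup_{f\in\cB_s}\E\|\hat f-f\|_{L^2}^2 .
\]
We compare the infima of $\mathcal R(\hat f)$ over three classes. In each class the estimator may depend on $k,\mu,s$ and $\sigma$.
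\begin{itemize}
\item $\Rall$ is the infimum over all estimators, that is, the minimax risk.
\item $\Rspan$ is the infimum over estimators with values in $\cH_n$. This covers every filter with every tuning rule, penalized kernel regression with any loss, kernel conjugate gradient and kernel stochastic gradient descent.
\item $\Rdec$ is the infimum over estimators \eqref{eq:spectral} with a decreasing filter, which may depend on $\bX$.
\end{itemize}
Clearly $\Rall\le\Rspan\le\Rdec$.

\section{Main results}

\subsection{Comparison with the minimax risk in the general case}

Following \citet{zhang2024}, let $\cN_2(\lambda)=\sum_i\big(\lambda_i/(\lambda_i+\lambda)\big)^2$. The next condition is the first half of their Assumption~3. It is used only in part (iii) of Theorem~\ref{thm:general}.

\begin{assumption}\label{as:eigen}
For every $\lambda>0$, we have $\sum_i\big(\lambda_i/(\lambda_i+\lambda)\big)^2e_i(x)^2\le\cN_2(\lambda)$ for $\mu$-a.e.\ $x$.
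\end{assumption}

\begin{theorem}[Universal upper bounds]\label{thm:general}
Suppose that Assumption~\ref{as:kernel} holds. Let $s>0$ and $\varepsilon=\max\{\Rall,1/n\}$. The following hold with constants depending only on $s$ and $\sigma$.
\begin{itemize}
\item[(i)] We have
\begin{equation}\label{eq:dec}
\Rdec\lesssim\varepsilon+\big(\varepsilon n^{-s}\big)^{\frac1{s+2}}+n^{-s}.
\end{equation}
With a suitable deterministic $\lambda$, KRR achieves this bound if $s\le2$, and gradient flow achieves it if $s>1$.
\item[(ii)] If $s\ge1$, then $\Rspan\le\Rall+1/n$. If $s>1$, spectral cut-off with a suitable deterministic $\lambda$ has maximal risk $\lesssim\varepsilon$.
\item[(iii)] If $s<1$ and Assumption~\ref{as:eigen} holds, then
\begin{equation}\label{eq:span}
\Rspan\lesssim\varepsilon+\big(\varepsilon n^{-s}\big)^{\frac12}.
\end{equation}
\end{itemize}
\end{theorem}

The first term of \eqref{eq:dec} dominates when $\varepsilon\ge n^{-s/(s+1)}$. So decreasing filters are minimax optimal on every problem that is at least this hard. The next subsection shows that this threshold is sharp, as is every term in \eqref{eq:dec} and \eqref{eq:span}.

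\subsection{Lower bounds for inner product kernels on the sphere}

We use the kernels of \citet[Assumption~4]{zhang2024}, normalized to have diagonal $1$.

\begin{assumption}[Inner product kernel]\label{as:inner}
$k(x,x')=\Phi(\langle x,x'\rangle)$, where $\Phi(t)=\sum_{j\ge0}a_jt^j\in C^\infty([-1,1])$ does not depend on $d$, all $a_j>0$, and $\Phi(1)=1$.
\end{assumption}

For $\eta\in(0,\frac12]$, let $\mu_\eta$ be the law of
\begin{equation}\label{eq:slices}
x=\big(\sqrt\eta\,z,\ \sqrt{1-\eta}\,v\big)\in\Sp^d ,
\end{equation}
where $z\in\{-1,1\}$ and $v\in\Sp^{d-1}$ are independent and uniform. Thus the first coordinate has variance $\eta$ instead of $1/(d+1)$. Assumptions~\ref{as:kernel} and~\ref{as:eigen} hold for every $\eta$.

Given $s,\gamma>0$, let $p\ge0$ be the integer with $p(s+1)<\gamma\le(p+1)(s+1)$. Define
\begin{align*}
\rall&=\min\{\gamma-p,\ (p+1)s\},\\
\rspan&=\min\Big\{\rall,\ \frac{s(\gamma+p+1)}2\Big\},\\
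\rdec&=\min\Big\{\rall,\ \frac{s(\gamma+p+1)}{s+2},\ s\gamma\Big\}.
\end{align*}
Here $d^{-\rall}$ is the minimax rate for the uniform distribution on $\Sp^d$.

\begin{theorem}[Exact worst-case rates]\label{thm:inner}
Fix $s,\gamma>0$ and let $c_1d^\gamma\le n\le c_2d^\gamma$. Let $k$ satisfy Assumption~\ref{as:inner} and let $\mu=\mu_\eta$. For all sufficiently large $d$:
\begin{itemize}
\item[(i)] $\Rall\asymp d^{-\rall}$, uniformly in $\eta\in(0,\frac12]$;
\item[(ii)] $\sup_\eta\Rdec\asymp d^{-\rdec}$;
\item[(iii)] $\sup_\eta\Rspan\asymp d^{-\rspan}$.
\end{itemize}
The constants depend only on $s,\gamma,\sigma,\Phi,c_1$ and $c_2$.
\end{theorem}

Whenever (ii) or (iii) is slower than (i), the hard target is simply a multiple of the first coordinate. Informally, this coordinate is an eigenfunction with eigenvalue $\nu\asymp\eta$, and ignoring it costs $\nu^s$. A decreasing filter that learns it is at least of order $1/\nu$ on all smaller eigenvalues. The filter then picks up a variance of order $d^{-(p+1)}/(n\nu^2)$ from the spherical harmonics of degree $p+1$. Equating the two costs gives the exponent $s(\gamma+p+1)/(s+2)$.

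\begin{remark}
The lower bound in (ii) holds for all decreasing filters at once, on an event that depends only on $\bX$ (Lemma~\ref{lem:lower}). It therefore covers filters chosen with knowledge of $f$, or with an independent validation sample. The lower bound in (iii) is a bound on $\dist(f,\cH_n)$, so it covers any dependence on the data.

Both bounds also survive a requirement that $f$ have non-vanishing energy on all leading eigenspaces, as in \citet[Assumption~5(b)]{zhang2024}. Indeed, for a filter chosen from $\bX$, the squared bias is a nonnegative quadratic form in $f$, and so is $\dist(f,\cH_n)^2$. For any $f_0$, the average of such a form over $f_0\pm f$ is at least its value at $f$.
\end{remark}

\textit{Sharpness of the universal bounds.} On a plateau $\gamma\in[p+ps+s,(p+1)(s+1)]$ we have $\varepsilon\asymp d^{-(p+1)s}$, so $\varepsilon n^{-s}\asymp d^{-s(\gamma+p+1)}$. The right-hand sides of \eqref{eq:dec} and \eqref{eq:span} are then of order $d^{-\rdec}$ and $d^{-\rspan}$. Hence both inequalities are attained up to constants at every point of every plateau. The first plateau alone realizes every rate $\varepsilon\asymp n^{-a}$ with $s/(s+1)\le a\le1$.

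The loss is largest at $\gamma=s$, where $\Rall\asymp1/n$; see Table~\ref{tab}. Consequently the largest possible order of $\Rdec/\varepsilon$, over all bounded kernels and input distributions, is
\[
n^{\max\{1-s,\ 1/(s+2)\}}.
\]
For $s<1$, the largest possible order of $\Rspan/\varepsilon$ under Assumption~\ref{as:eigen} is $n^{(1-s)/2}$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & $0<s\le\frac{\sqrt5-1}2$ & $\frac{\sqrt5-1}2<s<1$ & $s\ge1$\\
\midrule
All estimators & $n^{-1}$ & $n^{-1}$ & $n^{-1}$\\
Estimators in $\cH_n$ & $n^{-(s+1)/2}$ & $n^{-(s+1)/2}$ & $n^{-1}$\\
Decreasing filters & $n^{-s}$ & $n^{-(s+1)/(s+2)}$ & $n^{-(s+1)/(s+2)}$\\
\bottomrule
\end{tabular}
\caption{The rates of Theorem~\ref{thm:inner} when $n\asymp d^s$.}\label{tab}
\end{table}

\textit{Loss of optimality and of the plateaus.} For every $s>0$ and $p\ge0$, we have $\rdec<\rall$ on the interval $p+ps+\frac s2<\gamma<(p+1)(s+1)$. Moreover, $\rdec$ is strictly increasing in $\gamma$, so it has no plateau. Unlike saturation, this loss is not removed by raising the qualification of the filter. At $s=2$, the exponent $\rdec$ equals the one that \citet{zhang2024} obtained for KRR with uniform inputs.

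\medskip
\textit{The threshold $s=1$.} With uniform inputs, $s\le1$ is the favorable range. In general the roles are reversed. For $s>1$, spectral cut-off attains $\varepsilon$ on every problem. For $s<1$ and $s/(2-s)<\gamma<1$ we have $\rspan<\rall$, so no spectral algorithm is optimal in the worst case. Thus the conjecture of \citet{zhang2024} that some spectral algorithm is optimal extends to general domains for $s>1$, and does not extend for any $s<1$.

\subsection{Applications to the Gaussian kernel}

In Theorem~\ref{thm:inner} the worst $\eta$ depends on $s$ and $\gamma$. Replacing the sign $z$ by a point on a circle creates eigenvalues at all scales and removes this dependence.

\begin{theorem}[One example for all $s$ and $\gamma$]\label{thm:gauss}
Let $k(x,x')=\exp(-\|x-x'\|^2/2)$. Let $\mu$ be the law of $x=(u,v)/\sqrt2$, where $u\in\Sp^1$ and $v\in\Sp^{d-1}$ are independent and uniform. Fix $s,\gamma>0$ and let $c_1d^\gamma\le n\le c_2d^\gamma$. For each $\bullet\in\{\mathrm{all},\mathrm{span},\mathrm{dec}\}$ and all sufficiently large $d$,
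\[
d^{-r_\bullet}(\ln d)^{-s}\lesssim\mathcal R_\bullet\lesssim d^{-r_\bullet}\ln d .
\]
The constants depend only on $s,\gamma,\sigma,c_1$ and $c_2$.
\end{theorem}

\section{Conclusion and discussion}

The optimality of KRR and gradient flow on the large-dimensional sphere relies on the gaps between the eigenvalues of order $d^{-p}$ and $d^{-p-1}$ being empty. An eigenvalue suitably placed in a gap costs an optimal estimator almost nothing, but costs these algorithms a power of $n$. Theorems~\ref{thm:general} and~\ref{thm:inner} determine the largest such power. Any extension of the optimality results to general kernels and domains must therefore restrict the spectrum, or be confined to minimax rates no faster than $n^{-s/(s+1)}$.

Three points remain open. First, our lower bound for decreasing filters does not cover filters selected with the training responses, although the bound for $\cH_n$ does. Second, for $s\le1$ our estimator in $\cH_n$ uses knowledge of $\mu$, and we do not know whether a spectral algorithm always matches it. Third, we do not know whether \eqref{eq:span} holds without Assumption~\ref{as:eigen}.

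\appendix
\section*{Appendix}

Appendix~\ref{app:upper} proves Theorem~\ref{thm:general}. Appendix~\ref{app:lower} proves Theorems~\ref{thm:inner} and~\ref{thm:gauss}. Appendix~\ref{app:aux} states the published results that we use.

\section{Proof of Theorem~\ref{thm:general}}\label{app:upper}

Throughout this section Assumption~\ref{as:kernel} holds, and constants depend only on $s$ and $\sigma$. We first prove bounds in terms of the eigenvalues. We then control the eigenvalues by the minimax risk.

\begin{proposition}\label{prop:upper}
Let $D\ge1$ be an integer, and let $\omega\in(0,1]$ satisfy $\lambda_{D+1}\le\omega$.
\begin{itemize}
\item[(i)] For a suitable $\lambda$, KRR (if $s\le2$) and gradient flow (if $s>1$) have maximal risk $\lesssim D/n+(\omega/n)^{s/(s+2)}+n^{-s}$.
\item[(ii)] If $s>1$, spectral cut-off with a suitable $\lambda$ has maximal risk $\lesssim D/n+\omega^s$.
\item[(iii)] If $s\ge1$, then $\Rspan\le\Rall+1/n$. If $s<1$ and Assumption~\ref{as:eigen} holds, then $\Rspan\lesssim\Rall+D/n+(\omega/n)^{s/2}$.
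\end{itemize}
\end{proposition}

Since $\sum_i\lambda_i\le1$, the hypothesis implies
\begin{equation}\label{eq:N2}
\cN_2(\lambda)\le D+\omega/\lambda^2\qquad\text{for all }\lambda>0 .
\end{equation}

\subsection{Bias-variance decomposition}

In operator form, $\hat f_\varphi=\varphi(T_{\bX})\frac1n\sum_iy_ik_{x_i}$. Let $\varphi$ depend only on $\bX$, and put $\tilde f_\varphi=\E[\hat f_\varphi\mid\bX]$. Then $\E[\|\hat f_\varphi-f\|_{L^2}^2\mid\bX]=\Bias^2(\varphi)+\Var(\varphi)$, where
\begin{equation}\label{eq:bv}
\Bias^2(\varphi)=\|\tilde f_\varphi-f\|_{L^2}^2,\qquad
\Var(\varphi)=\frac{\sigma^2}n\sum_jt_j\varphi(t_j)^2\langle w_j,Tw_j\rangle_{\cH}.
\end{equation}
Here $t_1\ge t_2\ge\cdots$ are the eigenvalues of $T_{\bX}$, and the $w_j$ are orthonormal eigenvectors. If $f\in\cH$, then $\tilde f_\varphi=T_{\bX}\varphi(T_{\bX})f$.

\subsection{Kernel ridge regression}

\begin{lemma}\label{lem:krr}
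Let $\lambda\ge1/n$ and $\varphi(t)=1/(t+\lambda)$. Then $\E\Var(\varphi)\le64\sigma^2\cN_2(\lambda)/n$. If $s\le2$ and $f\in\cB_s$, then $\E\Bias^2(\varphi)\le16\lambda^s$.
\end{lemma}

\begin{proof}
Let $x_{n+1}\sim\mu$ be a further independent point. Put $a=n\lambda\ge1$ and
\[
S_j=\sum_{i\le j}k_{x_i}\otimes k_{x_i},\qquad G_j=(S_j+a)^{-1},\qquad W_j=T^{1/2}G_jT^{1/2}.
\]
Let $\theta_j=1+\langle k_{x_{j+1}},G_jk_{x_{j+1}}\rangle_{\cH}$, which lies in $[1,2]$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
G_{j+1}=G_j-\theta_j^{-1}(G_jk_{x_{j+1}})\otimes(G_jk_{x_{j+1}}),\qquad
G_{j+1}k_{x_{j+1}}=\theta_j^{-1}G_jk_{x_{j+1}}.
\end{equation}

\textit{Step 1: the mean of $W_j$.} Write $\overline W_j=\E W_j$. By \eqref{eq:sm} and $\E W_j^2\succeq\overline W_j^{\,2}$,
\[
\overline W_{j+1}\preceq\overline W_j-\tfrac12\E W_j^2\preceq\overline W_j-\tfrac12\overline W_j^{\,2}\preceq\overline W_j\big(1+\tfrac12\overline W_j\big)^{-1}.
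\]
The function $w\mapsto w/(1+w/2)$ is operator monotone on $[0,\infty)$, and $W_0=T/a$. By induction,
\begin{equation}\label{eq:W}
\overline W_j\preceq T\big(a+\tfrac j2T\big)^{-1}.
\end{equation}

\textit{Step 2: variance.} We have $\Var(\varphi)=\sigma^2\sum_{i\le n}\|T^{1/2}G_nk_{x_i}\|_{\cH}^2$. Exchangeability and \eqref{eq:sm} give
\[
\E\Var(\varphi)\le\sigma^2n\,\E\|T^{1/2}G_{n-1}k_{x_n}\|_{\cH}^2=\sigma^2n\,\E\tr W_{n-1}^2 .
\]
Let $m=\lfloor(n-1)/2\rfloor\ge n/4$. Let $W'$ and $W''$ be the copies of $W_m$ built from two disjoint groups of $m$ points among $x_1,\dots,x_{n-1}$. They are independent and both dominate $W_{n-1}$. On positive operators, $\tr(AB)$ is monotone in each argument. Hence
\[
\E\tr W_{n-1}^2\le\E\tr(W'W'')=\tr\overline W_m^{\,2}\le64\,\cN_2(\lambda)/n^2,
\]
because \eqref{eq:W} gives $\overline W_m\preceq\frac8nT(T+\lambda)^{-1}$.

\textit{Step 3: bias.} For $f\in L^2$ let $\tilde f_j=G_j\sum_{i\le j}f(x_i)k_{x_i}$, so that $\tilde f_n=\tilde f_\varphi$. We have $\tilde f_{n+1}=\tilde f_n+(f-\tilde f_n)(x_{n+1})\,G_{n+1}k_{x_{n+1}}$. With \eqref{eq:sm}, this gives $(f-\tilde f_n)(x_{n+1})=\theta_n\,(f-\tilde f_{n+1})(x_{n+1})$. By exchangeability,
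\begin{equation}\label{eq:loo}
\E\|f-\tilde f_n\|_{L^2}^2\le\frac4{n+1}\,\E\sum_{i\le n+1}(f-\tilde f_{n+1})(x_i)^2 .
\end{equation}
The function $\tilde f_{n+1}$ minimizes $\sum_{i\le n+1}(f-g)(x_i)^2+a\|g\|_{\cH}^2$ over $g\in\cH$. Comparing with $g=0$ bounds \eqref{eq:loo} by $4\|f\|_{L^2}^2$.

If $f=T^{1/2}g$ with $g\in\cH$, then $f-\tilde f_{n+1}=aG_{n+1}f$. The sum in \eqref{eq:loo} then equals
\[
a^2\langle G_{n+1}f,S_{n+1}G_{n+1}f\rangle_{\cH}\le a^2\langle g,W_{n+1}g\rangle_{\cH}.
\]
By \eqref{eq:W}, $\overline W_{n+1}\preceq 2/(n+1)$. So in this case \eqref{eq:loo} is at most $8\lambda^2\|g\|_{\cH}^2$.

Now let $f=\sum_i\lambda_i^{s/2}b_ie_i\in\cB_s$ with $s\le2$. The part of $f$ with $\lambda_i>\lambda$ equals $T^{1/2}g$, where $\|g\|_{\cH}^2\le\lambda^{s-2}\sum_{\lambda_i>\lambda}b_i^2$. The remaining part has squared $L^2$ norm at most $\lambda^s\sum_{\lambda_i\le\lambda}b_i^2$. Since $f-\tilde f_n$ is linear in $f$, the two bounds give $\E\Bias^2(\varphi)\le16\lambda^s$.
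\end{proof}

\subsection{Gradient flow and spectral cut-off}

\begin{lemma}\label{lem:gf}
Let $s>1$, $f\in\cB_s$ and $n^{-1/s}\le\lambda\le1$. Both gradient flow and spectral cut-off satisfy $\E\Bias^2\lesssim\lambda^s$. Gradient flow satisfies $\E\Var\lesssim\cN_2(\lambda)/n$. If $\lambda\ge\lambda_{D+1}$ for an integer $D\ge1$, spectral cut-off satisfies $\E\Var\lesssim D/n$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:conc} to $\zeta_i=k_{x_i}\in\cH$ with $t=\lambda$ and $b=n^{1/s}$. Outside probability $\lesssim n^{-2}$, we obtain the event
\[
\cE=\big\{\tfrac12(T+\lambda)\preceq T_{\bX}+\lambda\preceq\tfrac32(T+\lambda)\big\}.
\]

\textit{Bias.} Put $q=(s-1)/2$ and $\psi(t)=1-t\varphi(t)$. Then $f=T^qg$ with $\|g\|_{\cH}\le1$. For both filters, $0\le\psi\le1$ and $\sup_t(t+\lambda)^\alpha\psi(t)\le C_\alpha\lambda^\alpha$ for each $\alpha>0$. We always have $\Bias\le1$, so the complement of $\cE$ contributes $\lesssim n^{-2}\le\lambda^s$. On $\cE$,
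\[
\Bias^2\le2\big\|(T_{\bX}+\lambda)^{1/2}\psi(T_{\bX})T^q\big\|^2 .
\]
If $s\le2$, operator monotonicity of $t^{2q}$ gives $\|(T_{\bX}+\lambda)^{-q}T^q\|\le2^q$ on $\cE$. Hence $\Bias^2\lesssim\lambda^{1+2q}=\lambda^s$ on $\cE$.

If $s>2$, write $T^q=T_{\bX}^q+(T^q-T_{\bX}^q)$ and put $q'=\min\{q,1\}$. Since $\E\|T-T_{\bX}\|_{\mathrm{HS}}^2\le1/n$, Lemma~\ref{lem:power} and Jensen's inequality give
\[
\E[\Bias^2\mathbf 1_{\cE}]\lesssim\lambda^s+\lambda n^{-q'}\le\lambda^s+\lambda^{1+sq'}\le2\lambda^s .
\]
The last step uses $sq'\ge s-1$ and $\lambda\le1$.

\textit{Variance.} The gradient flow filter is at most $2/(t+\lambda)$, so its bound follows from \eqref{eq:bv} and Lemma~\ref{lem:krr}.

For spectral cut-off, on $\cE$ we have $T_{\bX}\preceq\frac32T+\frac\lambda2$, and hence $t_{D+1}\le2\lambda$. So at most $D$ terms of \eqref{eq:bv} are nonzero. For each of them, $\langle w_j,Tw_j\rangle_{\cH}\le2(t_j+\lambda)\le3t_j$. Thus $\Var\le3\sigma^2D/n$ on $\cE$. Off $\cE$ we use $\Var\le\sigma^2\tr T/(2n\lambda)\le\sigma^2$.
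\end{proof}

\subsection{Approximation by the span of the sample}

\begin{lemma}\label{lem:span}
Let $f\in\cB_s$. If $s\ge1$, then $\E\dist(f,\cH_n)^2\le1/n$. If $s<1$, Assumption~\ref{as:eigen} holds, and $D,\omega$ are as in Proposition~\ref{prop:upper}, then
\[
\E\dist(f,\cH_n)^2\lesssim D/n+(\omega/n)^{s/2}.
\]
\end{lemma}

\begin{proof}
\textit{Step 1: a bound without Assumption~\ref{as:eigen}.} Let $P_j$ be the orthogonal projection of $\cH$ onto $\cH_j$, with $P_0=0$. For $g\in\cH$,
\[
(g-P_jg)(x_{j+1})=\langle(P_{j+1}-P_j)g,k_{x_{j+1}}\rangle_{\cH}.
\]
Hence $\E\|g-P_jg\|_{L^2}^2\le\E\|(P_{j+1}-P_j)g\|_{\cH}^2$. Sum over $j=0,\dots,n$, and note that $P_jg\in\cH_n$ for these $j$. This gives
\[
\E\dist(g,\cH_n)^2\le\|g\|_{\cH}^2/(n+1),
\]
which proves the case $s\ge1$.

Let $s<1$. The part of $f$ with $\lambda_i>1/n$ has squared $\cH$ norm at most $n^{1-s}$. The rest has squared $L^2$ norm at most $n^{-s}$. So $\E\dist(f,\cH_n)^2\le4n^{-s}$, which suffices if $D\ge n^{1-s}$. From now on assume $D<n^{1-s}$.

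\textit{Step 2: the first half of the sample.} Regard $k_x$ as an element of $L^2$. Its second moment operator is $L_k^2$. Put $\tau=(\omega/D)^{1/2}$. By Assumption~\ref{as:eigen} and \eqref{eq:N2}, for a.e.\ $x$,
\[
\langle k_x,(L_k^2+\tau^2)^{-1}k_x\rangle_{L^2}=\sum_i\frac{\lambda_i^2e_i(x)^2}{\lambda_i^2+\tau^2}\le2\cN_2(\tau)\le4D .
\]
Let $m=\lfloor n/2\rfloor$ and $\widehat\Sigma=\frac1m\sum_{i\le m}k_{x_i}\otimes k_{x_i}$, acting on $L^2$. By Lemma~\ref{lem:conc}, the event $\cE=\{\widehat\Sigma+\tau^2\succeq\frac12(L_k^2+\tau^2)\}$ fails with probability $\lesssim n^{-2}$.

Let $\Pi_j$ be the orthogonal projection of $L^2$ onto $\cH_j$. The range of $\widehat\Sigma$ is $\cH_m$, so $I-\Pi_m\preceq\tau^2(\widehat\Sigma+\tau^2)^{-1}$. Therefore, on $\cE$,
\begin{equation}\label{eq:res}
\dist(k_x,\cH_j)^2\le8D\tau^2=8\omega\qquad\text{for a.e.\ $x$ and all }j\ge m .
\end{equation}

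\textit{Step 3: the second half.} In this step all norms and inner products are those of $L^2$. Let $g_j=f-\Pi_jf$. Since $g_j\perp\cH_j$,
\[
\langle g_j,k_{x_{j+1}}\rangle^2=\big(\|g_j\|^2-\|g_{j+1}\|^2\big)\dist(k_{x_{j+1}},\cH_j)^2 .
\]
Given $x_1,\dots,x_j$, the left side has mean $\|L_kg_j\|^2$. The source condition and H\"older's inequality give
\[
\|g_j\|^2=\langle g_j,f\rangle\le\|L_k^{s/2}g_j\|\le\|g_j\|^{1-s/2}\|L_kg_j\|^{s/2},
\]
so $\|L_kg_j\|^2\ge\|g_j\|^{2+4/s}$. Put $u_j=\E[\|g_j\|^2\mathbf 1_{\cE}]$ for $j\ge m$. By \eqref{eq:res} and Jensen's inequality,
\[
u_{j+1}\le u_j-u_j^{1+2/s}/(8\omega).
\]
If $u_n>0$, convexity of $u\mapsto u^{-2/s}$ yields $u_{j+1}^{-2/s}\ge u_j^{-2/s}+1/(4s\omega)$ for $m\le j<n$. Summing over these $n-m\ge n/2$ indices gives $u_n\le(8\omega/n)^{s/2}$. Off $\cE$ we use $\|g_n\|\le1$.
\end{proof}

\subsection{Final proof of Theorem~\ref{thm:general}}

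\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For (i), Lemmas~\ref{lem:krr} and~\ref{lem:gf} and \eqref{eq:N2} bound the risk by a constant times $\lambda^s+D/n+\omega/(n\lambda^2)$. For KRR take $\lambda=\max\{(\omega/n)^{1/(s+2)},1/n\}$. For gradient flow take $\lambda=\max\{(\omega/n)^{1/(s+2)},n^{-1/s}\}$.

For (ii), take $\lambda=\max\{\omega,n^{-1/s}\}$ in Lemma~\ref{lem:gf}.

For (iii), any estimator $\hat f$ satisfies $\|\Pi_n\hat f-f\|_{L^2}^2\le\|\hat f-f\|_{L^2}^2+\dist(f,\cH_n)^2$. Now apply Lemma~\ref{lem:span}.
\end{proof}

The remaining ingredient is the standard argument of Assouad.

\begin{lemma}\label{lem:assouad}
For every integer $D\ge1$, we have $\Rall\ge\frac14\min\{\lambda_D^s,\ \sigma^2D/(4n)\}$.
\end{lemma}

\begin{proof}
Assume $\lambda_D>0$, and let $\delta^2=\min\{\lambda_D^s/D,\sigma^2/(4n)\}$. The functions $\delta\sum_{i\le D}\pm e_i$ lie in $\cB_s$. Draw the signs uniformly at random. Flipping one sign changes the law of the sample by $2n\delta^2/\sigma^2\le\frac12$ in Kullback--Leibler divergence. By Pinsker's inequality, the change in total variation is at most $\frac12$. So for any $\hat f$, the sign of $\langle\hat f,e_i\rangle_{L^2}$ is wrong with probability at least $\frac14$. Each wrong sign adds at least $\delta^2$ to the squared error.
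\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $D=\lfloor16n\varepsilon/\sigma^2\rfloor+1$. Then $D/n\lesssim\varepsilon$ and $\sigma^2D/(16n)>\Rall$. Lemma~\ref{lem:assouad} therefore forces $\lambda_D^s\le4\varepsilon$. Apply Proposition~\ref{prop:upper} with $\omega=\min\{1,(4\varepsilon)^{1/s}\}$.
\end{proof}

\section{Proof of Theorems~\ref{thm:inner} and~\ref{thm:gauss}}\label{app:lower}

We first prove lower bounds that involve only one eigenfunction and one large eigenspace. We then compute the spectra of the two examples and choose the parameters.

\subsection{Lower bounds from one eigenfunction and one eigenspace}

\begin{lemma}\label{lem:lower}
Suppose that Assumption~\ref{as:kernel} holds. Let $e,Y_1,\dots,Y_N$ be orthonormal eigenfunctions of $L_k$. Suppose that $e$ has eigenvalue $\nu>0$, that every $Y_l$ has eigenvalue $\beta>0$, and that $\sum_lY_l^2\equiv N$. Let $Z=(Y_l(x_i))_{i,l}\in\mathbb R^{n\times N}$ and $f=\nu^{s/2}e\in\cB_s$.
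\begin{itemize}
\item[(a)] Suppose that $\nu\ge64\max\{1/n,1/N\}$. With probability at least $\frac12$, every decreasing filter satisfies
\[
\Bias^2(\varphi)+\Var(\varphi)\ge\min\Big\{\frac{\nu^s}4,\ \frac{\sigma^2\beta^2N}{128\,n\nu^2}\Big\}.
\]
\item[(b)] Suppose that $\mathbb P(ZZ^\top\succeq\frac N2I)\ge\frac34$. With probability at least $\frac12$,
\[
\dist(f,\cH_n)^2\ge\nu^s\min\Big\{\frac14,\ \frac{\beta^2N}{32\,n\nu^2}\Big\}.
\]
If also $\nu\le\beta N/(16n)$, then on the same event every filter with $t\varphi(t)\le1$ satisfies $\Bias^2(\varphi)\ge\nu^s/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathbf e=(e(x_1),\dots,e(x_n))^\top$. For $g=\sum_i\alpha_ik_{x_i}$, Mercer's expansion gives
\begin{equation}\label{eq:coef}
\langle g,e\rangle_{L^2}=\nu\,\mathbf e^\top\alpha,\qquad \langle g,Y_l\rangle_{L^2}=\beta\,(Z^\top\alpha)_l .
\end{equation}

(a) The function $h=\nu^{1/2}e$ is a unit vector of $\cH$ with $Th=\nu h$. We have
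\begin{align*}
\E\|(T_{\bX}-\nu)h\|_{\cH}^2&\le\tfrac1n\E[h(x)^2k(x,x)]\le\nu/n\le\nu^2/64,\\
\E\|ZZ^\top\|_{\mathrm{HS}}^2&=nN^2+n(n-1)N\le n^2N^2\nu/32 .
\end{align*}
By Markov's inequality, with probability at least $\frac12$,
\begin{equation}\label{eq:good}
\|(T_{\bX}-\nu)h\|_{\cH}\le\nu/4\qquad\text{and}\qquad\|ZZ^\top\|_{\mathrm{HS}}^2\le n^2N^2\nu/8 .
\end{equation}
Assume \eqref{eq:good}, and let $\varphi$ be any decreasing filter.

\textit{Case 1: $\varphi(\nu/2)\le1/(8\nu)$.} Let $\pi=\sum_j\langle h,w_j\rangle_{\cH}^2\,\delta_{t_j}$ be the spectral probability measure of $T_{\bX}$ at $h$, including the eigenvalue $0$. By \eqref{eq:good}, $\int(t-\nu)^2d\pi\le\nu^2/16$. Hence $\pi([0,\nu/2])\le\frac14$ and $\int t\,d\pi\le2\nu$. Therefore
\[
\nu^{-s/2}\langle\tilde f_\varphi,e\rangle_{L^2}=\langle T_{\bX}\varphi(T_{\bX})h,h\rangle_{\cH}=\int t\varphi(t)\,d\pi\le\frac14+2\nu\,\varphi(\nu/2)\le\frac12 .
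\]
Since $\langle f,e\rangle_{L^2}=\nu^{s/2}$, we get $\Bias^2(\varphi)\ge\nu^s/4$.

\textit{Case 2: $\varphi(\nu/2)>1/(8\nu)$.} Let $Q$ be the spectral projection of $\bK$ for the eigenvalues above $\nu/2$. Since $\tr\bK\le1$, its rank is at most $2/\nu$. By Cauchy--Schwarz and \eqref{eq:good},
\[
\tr(QZZ^\top)\le(2/\nu)^{1/2}\|ZZ^\top\|_{\mathrm{HS}}\le nN/2 .
\]
On the other hand, $\tr(ZZ^\top)=nN$. Since $\varphi$ is non-increasing, $\varphi(\bK)^2\succeq(I-Q)/(64\nu^2)$. Keeping only the variance along $Y_1,\dots,Y_N$ and using \eqref{eq:coef},
\[
\Var(\varphi)\ge\frac{\sigma^2\beta^2}{n^2}\tr\big(\varphi(\bK)^2ZZ^\top\big)\ge\frac{\sigma^2\beta^2}{64n^2\nu^2}\cdot\frac{nN}2 .
\]

(b) Since $\E\|\mathbf e\|^2=n$, with probability at least $\frac12$ we have both $\|\mathbf e\|^2\le4n$ and $ZZ^\top\succeq\frac N2I$. Work on this event, and let $g=\sum_i\alpha_ik_{x_i}$.

If $\nu\,\mathbf e^\top\alpha\le\nu^{s/2}/2$, then $\|g-f\|_{L^2}^2\ge\nu^s/4$ by \eqref{eq:coef}. Otherwise $\|\alpha\|^2\ge\nu^{s-2}/(16n)$. Since $f$ is orthogonal to every $Y_l$, we then have
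\[
\|g-f\|_{L^2}^2\ge\beta^2\|Z^\top\alpha\|^2\ge\frac{\beta^2N\nu^{s-2}}{32n}.
\]
This proves the bound on the distance.

Finally, $\bK\succeq\beta ZZ^\top/n\succeq\frac{\beta N}{2n}I$. If $t\varphi(t)\le1$, it follows that $\|\varphi(\bK)\|\le2n/(\beta N)$. When $\nu\le\beta N/(16n)$, \eqref{eq:coef} gives
\[
\nu^{-s/2}\langle\tilde f_\varphi,e\rangle_{L^2}=\frac\nu n\,\mathbf e^\top\varphi(\bK)\mathbf e\le\frac{8n\nu}{\beta N}\le\frac12 .
\]
Hence $\Bias^2(\varphi)\ge\nu^s/4$.
\end{proof}

\subsection{Calculation of the spectra}

Let $Y_{m,1},\dots,Y_{m,N_m}$ be orthonormal spherical harmonics of degree $m$ on $\Sp^{d-1}$. We use three standard facts: $\sum_lY_{m,l}^2\equiv N_m$; $N_m$ is non-decreasing in $m$; and $N_m\asymp d^m$ for fixed $m$.

\begin{lemma}\label{lem:sphere}
Let $\Psi(t)=\sum_j\psi_jt^j$ with $\psi_j\ge0$ and $\Psi(1)<\infty$. The kernel $\Psi(\langle v,v'\rangle)$ on $\Sp^{d-1}$ has eigenfunctions $Y_{m,l}$, with eigenvalues $\beta_m(\Psi)$ satisfying
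\[
\frac{\psi_m\,m!}{d(d+2)\cdots(d+2m-2)}\le\beta_m(\Psi)\le\frac{\Psi(1)}{N_m}.
\]
\end{lemma}

\begin{proof}
The eigenfunctions are given by the Funk--Hecke formula. Each $\langle v,v'\rangle^j$ is a positive semi-definite kernel, and the trace of the operator is $\Psi(1)$. This gives the upper bound and reduces the lower bound to $\Psi(t)=t^m$.

Let $Y$ be a homogeneous harmonic polynomial of degree $m$, let $g\sim N(0,I_d)$, and let $v\in\Sp^{d-1}$. By the mean value property,
\[
\E\big[Y(g)e^{t\langle g,v\rangle}\big]=e^{t^2/2}\,\E Y(g+tv)=e^{t^2/2}t^mY(v).
\]
Comparing coefficients of $t^m$ gives $\E[Y(g)\langle g,v\rangle^m]=m!\,Y(v)$. Pass to polar coordinates and divide by $\E\|g\|^{2m}=d(d+2)\cdots(d+2m-2)$.
\end{proof}

Put $\ell=1$ in the setting of Theorem~\ref{thm:inner}, and $\ell=\ln d$ in that of Theorem~\ref{thm:gauss}. From now on, constants are as in those theorems. In particular, they do not depend on $\eta$.

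\begin{lemma}\label{lem:spectra}
In both settings Assumptions~\ref{as:kernel} and~\ref{as:eigen} hold, and the following are true for large $d$.
\begin{itemize}
\item[(P1)] There are $D\lesssim\ell d^p$ orthonormal eigenfunctions whose squares sum identically to $D$, such that all remaining eigenvalues are at most $\omega=1/N_{p+1}\asymp d^{-(p+1)}$.
\item[(P2)] For $m\in\{p,p+1\}$, the functions $Y_{m,l}(v)$ are eigenfunctions with a common eigenvalue $\asymp d^{-m}$.
\item[(P3)] Let $\nu_0\asymp d^{-b}$ for a fixed $b>0$. There is an eigenfunction $e$, orthogonal to all functions of $v$, whose eigenvalue satisfies $\nu_0/\ell\lesssim\nu\le\nu_0$. In the first setting this holds for $\eta=\nu_0/\Phi'(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
In both settings $k(x,x)=1$.

\textit{The distribution $\mu_\eta$.} In the coordinates \eqref{eq:slices}, $k(x,x')=\Phi_0(\langle v,v'\rangle)+zz'\,\Phi_1(\langle v,v'\rangle)$, where
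\[
\Phi_j(t)=\tfrac12\Big[\Phi\big((1-\eta)t+\eta\big)+(-1)^j\,\Phi\big((1-\eta)t-\eta\big)\Big].
\]
By the binomial theorem, both $\Phi_j$ have nonnegative Taylor coefficients. The coefficient of $t^m$ in $\Phi_0$ is at least $2^{-m}a_m$. Also $\Phi_0(1)+\Phi_1(1)=1$.

The functions $z^jY_{m,l}(v)$, $j\in\{0,1\}$, form an orthonormal eigenbasis with eigenvalues $\beta_m(\Phi_j)$. For each $(j,m)$ their squares sum to $N_m$, which gives Assumption~\ref{as:eigen}. Lemma~\ref{lem:sphere} gives (P2). It also gives (P1), with the eigenfunctions having $m\le p$. For (P3) take $e=z$. Its eigenvalue $\nu=\beta_0(\Phi_1)$ satisfies
\[
a_1\eta\le\Phi_1(0)\le\nu\le\Phi_1(1)=\tfrac12\big[\Phi(1)-\Phi(1-2\eta)\big]\le\eta\,\Phi'(1).
\]

\textit{The Gaussian kernel.} Write $u=(\cos\vartheta,\sin\vartheta)$ and $\Psi(t)=e^{(t-1)/2}$. Then $k(x,x')=\Psi(\cos(\vartheta-\vartheta'))\,\Psi(\langle v,v'\rangle)$. The first factor has eigenfunctions $1$ (for $j=0$) and $\sqrt2\cos j\vartheta$, $\sqrt2\sin j\vartheta$ (for $j\ge1$). Its eigenvalues are the Fourier coefficients
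\[
\chi_j=e^{-1/2}\sum_{i\ge0}\frac{4^{-(2i+j)}}{i!\,(i+j)!},\qquad\text{so that}\qquad e^{-1/2}\,\frac{4^{-j}}{j!}\le\chi_j\le\frac{4^{-j}}{j!}.
\]
The products of these functions with the $Y_{m,l}(v)$ form an orthonormal eigenbasis of $L_k$, with eigenvalues $\chi_j\beta_m(\Psi)$. Their squares again have a constant sum for each $(j,m)$, which gives Assumption~\ref{as:eigen}.

Taking $j=0$ gives (P2). The eigenfunctions with $m\le p$ and $j\le\lceil\log_4N_{p+1}\rceil$ give (P1). For (P3), note that $\beta_0(\Psi)\in[e^{-1/2},1]$, and take the smallest $j$ with $\chi_j\beta_0(\Psi)\le\nu_0$. Then $1\le j\lesssim\ln d$ and $\chi_j/\chi_{j-1}\gtrsim1/j$. So $e=\sqrt2\cos j\vartheta$ has the required eigenvalue.
\end{proof}

\subsection{Final proof of Theorems~\ref{thm:inner} and~\ref{thm:gauss}}

We show that each $\mathcal R_\bullet$ is $\lesssim\ell\,d^{-r_\bullet}$ and $\gtrsim\ell^{-s}d^{-r_\bullet}$. In the setting of Theorem~\ref{thm:inner}, Steps 1 and 2 hold for every $\eta$, while Steps 3 and 4 use the $\eta$ given by (P3).

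\medskip
\textbf{Step 1: the minimax risk.} For each of the $D$ eigenfunctions $\phi$ in (P1), estimate $\langle f,\phi\rangle_{L^2}$ by $\frac1n\sum_iy_i\phi(x_i)$. Estimate all other coefficients by $0$. The total variance is at most $D\,\E y_1^2/n\le(1+\sigma^2)D/n$, and the squared bias is at most $\omega^s$. Hence $\Rall\lesssim\ell\,d^{-\rall}$.

By (P2), $\lambda_{N_m}\gtrsim d^{-m}$ for $m\in\{p,p+1\}$. Lemma~\ref{lem:assouad} then gives $\Rall\gtrsim\min\{d^{-ms},d^{m-\gamma}\}$. By the definition of $p$, this minimum is $d^{p-\gamma}$ for $m=p$ and $d^{-(p+1)s}$ for $m=p+1$. Hence $\Rall\gtrsim d^{-\rall}$.

\medskip
\textbf{Step 2: the other upper bounds.} Apply Proposition~\ref{prop:upper} with $D$ and $\omega$ from (P1). Since $D/n\lesssim\ell\,d^{p-\gamma}$ and $\omega/n\asymp d^{-(\gamma+p+1)}$, we obtain $\Rdec\lesssim\ell\,d^{-\rdec}$ and $\Rspan\lesssim\ell\,d^{-\rspan}$.

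\medskip
In the remaining steps we apply Lemma~\ref{lem:lower} with $Y_l=Y_{p+1,l}(v)$ and with $e$ from (P3). By (P2),
\[
N\asymp d^{p+1},\qquad\beta N\asymp1,\qquad\beta^2N/n\asymp d^{-(\gamma+p+1)}.
\]
If $\gamma<p+1$, Lemma~\ref{lem:gram} shows that the hypothesis of Lemma~\ref{lem:lower}(b) holds for large $d$.

\medskip
\textbf{Step 3: decreasing filters.} Put $b=(\gamma+p+1)/(s+2)$. If $\rdec=\rall$, Step 1 gives the lower bound. Otherwise $\rdec=s\min\{b,\gamma\}<(p+1)s$, so $\min\{b,\gamma\}<p+1$. There are two cases.
\begin{itemize}
\item Suppose that $b<\gamma$. Then $b<p+1$ as well. Take $\nu_0=d^{-b}$. For large $d$ we have $\nu\ge64\max\{1/n,1/N\}$, and Lemma~\ref{lem:lower}(a) gives
\[
\Rdec\gtrsim\min\big\{\ell^{-s}d^{-sb},\ d^{2b-(\gamma+p+1)}\big\}=\ell^{-s}d^{-sb}.
\]
\item Suppose that $\gamma\le b$. Then $\gamma<p+1$. Take $\nu_0=\beta N/(16n)\asymp d^{-\gamma}$, with $\beta N$ replaced by a positive lower bound that is uniform in $\eta$ and $d$. The last claim of Lemma~\ref{lem:lower}(b) gives $\Rdec\gtrsim\ell^{-s}d^{-s\gamma}$.
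\end{itemize}

\textbf{Step 4: the span.} If $\rspan=\rall$, Step 1 gives the lower bound. Otherwise $\rspan=s(\gamma+p+1)/2<(p+1)s$, so $\gamma<p+1$. Take $\nu_0=d^{-(\gamma+p+1)/2}$. Then $\beta^2N/(n\nu^2)\gtrsim1$, and Lemma~\ref{lem:lower}(b) gives
\[
\Rspan\ge\E\dist(f,\cH_n)^2\gtrsim\nu^s\gtrsim\ell^{-s}d^{-\rspan}.
\]
This proves both theorems. \qed

\section{Auxiliary results}\label{app:aux}

\begin{lemma}\label{lem:conc}
Let $\zeta_1,\dots,\zeta_m$ be i.i.d.\ bounded random vectors in a separable Hilbert space. Put $\Sigma=\E[\zeta_1\otimes\zeta_1]$ and $\widehat\Sigma=\frac1m\sum_i\zeta_i\otimes\zeta_i$. Let $t>0$ and $b\ge1$ satisfy $\langle\zeta_1,(\Sigma+t)^{-1}\zeta_1\rangle\le b$ almost surely. With probability at least $1-8b\,e^{-m/(32b)}$,
\[
\tfrac12(\Sigma+t)\preceq\widehat\Sigma+t\preceq\tfrac32(\Sigma+t).
\]
\end{lemma}

\begin{proof}
We use the operator Bernstein inequality \citep[Theorem~27]{fischer2020}. Let $A_i$ be i.i.d.\ centered self-adjoint Hilbert--Schmidt operators with $\|A_i\|\le b$ and $\E A_i^2\preceq V$, where $V$ is of trace class. The inequality states that, with probability at least $1-\delta$,
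\[
\Big\|\frac1m\sum_iA_i\Big\|\le\frac{2bB}{3m}+\sqrt{\frac{2\|V\|B}m},\qquad B=\ln\frac{4\tr V}{\delta\|V\|}.
\]
Put $\zeta_i'=(\Sigma+t)^{-1/2}\zeta_i$, $\Sigma'=\E[\zeta_1'\otimes\zeta_1']\preceq I$ and $A_i=\zeta_i'\otimes\zeta_i'-\Sigma'$. Then $\|A_i\|\le b$. We may take $V=b(\Sigma'+P)$, where $P$ is any rank-one projection. This choice has $b\le\|V\|\le2b$ and $\tr V\le2b^2$. For $\delta=8b\,e^{-m/(32b)}$ we get $B\le m/(32b)$. The bound is then at most $\frac1{48}+\frac1{\sqrt8}<\frac12$.
\end{proof}

\begin{lemma}\label{lem:power}
Let $A,B$ be Hilbert--Schmidt operators with $0\preceq A,B\preceq I$. If $0<q\le1$, then $\|A^q-B^q\|\le\|A-B\|^q$. If $q>1$, then $\|A^q-B^q\|_{\mathrm{HS}}\le q\|A-B\|_{\mathrm{HS}}$.
\end{lemma}

The first inequality is classical \citep[Theorem~X.1.1]{bhatia1997}. The second follows by expanding in eigenbases of $A$ and $B$, because $t^q$ is $q$-Lipschitz on $[0,1]$.

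\begin{lemma}[{\citealp[Proposition~3]{ghorbani2021}}]\label{lem:gram}
Fix an integer $m\ge1$, and let $n\le d^m\exp(-A_d\sqrt{\ln d})$ for some $A_d\to\infty$. Let $v_1,\dots,v_n$ be independent and uniform on $\Sp^{d-1}$, and let $Z=(Y_{m,l}(v_i))_{i,l}$. Then $\E\|N_m^{-1}ZZ^\top-I\|\to0$ as $d\to\infty$.
\end{lemma}

\end{document}
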